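# Maximizing Induced Value Under a Determinantal Point Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A determinantal point process (DPP) can model which of the items in a recommended slate a user engages with. Earlier work chooses the slate to maximize the expected number of engagements. We study the problem that arises when engagements have different values, which we call Maximum Induced Value (MIV), and determine its approximability. For a rank-$d$ kernel and no size limit, showing all items above a well-chosen value threshold is an $H_d$-approximation, where $H_d=1+\frac12+\dots+\frac1d$. The case $d=1$ is the theorem of Talluri and van Ryzin for the multinomial logit model. For slates of at most $k$ items we give a deterministic $(H_{\min(k,d)}+11)$-approximation. These guarantees are optimal, including the leading constant: with $n$ items, it is NP-hard to approximate MIV within $(1-\varepsilon)\ln n$. The same threshold holds when the system sets prices. Finally, for kernels with largest eigenvalue at most $m-1$, the best achievable ratio is $m$ up to logarithmic factors, unless NP $\subseteq$ BPP.

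## 1 Introduction

A recommender system seldom values all engagements equally. A store earns more from some purchases than from others, and a video service may prefer a click that leads to an hour of viewing over one that leads to a minute. Systems that plan ahead attach a long-term value to every item and must optimize slates against those values [Ie et al., 2019]. Showing an attractive item can then be harmful, because it draws the user away from a similar item that is worth more.

If the user picks at most one item, according to the multinomial logit (MNL) model, this tradeoff is well understood. The best slate consists of all items above a value threshold [Talluri and van Ryzin, 2004]. A size limit can be handled exactly in polynomial time [Rusmevichientong et al., 2010], and optimal prices lie in a one-parameter family [Gallego and Wang, 2014]. But users often pick several items. Gillenwater et al. [2018] model such users by a DPP restricted to the slate, which reduces to MNL when the kernel has rank one. Their Maximum Induced Cardinality (MIC) problem counts engagements. They prove that it is NP-hard, and give an approximation guarantee that depends on the spectrum of the kernel.

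In this paper we ask how much of the MNL theory survives at higher rank. We show that the expected value of a slate is a sum of $d$ eigenvalues, each of which can be maximized separately by the MNL rule. As a result, all three MNL results extend to DPPs with a loss of $\ln d+O(1)$. We then prove that this loss is unavoidable unless P = NP. Thus, without a size limit, no efficient method of balancing diversity against value has an asymptotically better worst-case ratio than sorting the items by value and taking the best prefix.

The rest of this section defines the problems and relates them to earlier work. Section 2 develops the eigenvalue decomposition, Section 3 derives algorithms from it, and Section 4 presents the matching lower bounds.

### 1.1 Background

Let $F$ be a rational $n\times d$ feature matrix with rows $v_1,\dots,v_n$, and let $L=FF^\top$. A user who is shown $S\subseteq[n]$ engages with $E\subseteq S$ with probability $\det(L_E)/\det(L_S+I)$. By the standard formula for DPP marginals [Kulesza and Taskar, 2012], an item $i\in S$ belongs to $E$ with probability

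$$\tau_i(S)=\big[I-(L_S+I)^{-1}\big]_{ii}=v_i^\top(I+X_S)^{-1}v_i,\qquad X_S=\sum_{l\in S}v_lv_l^\top. \tag{1}$$

We write $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue of a symmetric matrix, and $x_+=\max(x,0)$. For a vector $p$ we write $p(T)=\sum_{i\in T}p_i$. An $\alpha$-approximation attains at least $1/\alpha$ of the optimum. In all of our upper bounds, $d$ may be replaced by the rank of $L$.

### 1.2 Maximum Induced Value

Suppose that an engagement with item $i$ is worth $r_i\ge0$.

**Problem 1** (Maximum Induced Value (MIV))**.**
$$\max_{S:|S|\le k}R(S),\qquad R(S)=\sum_{i\in S}r_i\tau_i(S).$$

MIC is the case in which all values are equal. The case $k=n$ has no size limit.

A store may also choose the values, at a cost in attractiveness. As in the logit model, item $i$ has a price sensitivity $\beta_i>0$, and a price $p_i$ multiplies $v_iv_i^\top$ by $e^{-\beta_ip_i}$. An infinite price removes the item.

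**Problem 2** (DPP Pricing)**.**
$$\max_{p\in[0,\infty]^n}\Pi(p),\qquad \Pi(p)=\mathbb E[p(E)],\qquad \Pr(E)\propto\det(L_E)\prod_{i\in E}e^{-\beta_ip_i}.$$

### 1.3 MIC vs MIV

Suppose that a film and its trailer are perfect substitutes, so that $d=1$. The film has $L_{11}=1$ and value $1$. The trailer has $L_{22}=x\gg1$ and value $1/x$. The film alone yields value $1/2$, the trailer alone yields $1/(1+x)$, and the two together yield $2/(2+x)$. MIC always includes the trailer, so it loses an unbounded factor. The example also shows that $R$, unlike induced cardinality, is not monotone.

In revenue management, problems like MIV are called assortment optimization. For general single-choice models, threshold slates have guarantees that are logarithmic in the spread of the values or of the purchase probabilities [Aouad et al., 2018, Berbeglia and Joret, 2020]. In terms of $n$ alone, that problem is hard to approximate within $n^{1-\varepsilon}$ [Aouad et al., 2018]. Polynomial lower bounds also hold for several multiple-choice models [Immorlica et al., 2018, He et al., 2026]. Aarts et al. [2023] study DPPs as choice models from the standpoint of estimation. We know of no published analysis of the approximability of Problems 1 and 2.

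## 2 Properties of Induced Value

We treat both problems at once. An *offer* is a pair $(y,r)$ of nonnegative vectors, under which item $i$ has feature vector $\sqrt{y_i}\,v_i$ and value $r_i$. A slate is the offer in which $y$ is its indicator vector. A price vector is the offer $y_i=e^{-\beta_ip_i}$, $r_i=p_i$, with $y_i=r_i=0$ for removed items. Define

$$A=I+\sum_iy_iv_iv_i^\top,\qquad B=\sum_iy_ir_iv_iv_i^\top .$$

By Equation 1, the expected value of the offer is

$$\operatorname{Tr}(A^{-1}B)=\mu_1+\dots+\mu_d,\qquad \mu_j=\lambda_j(A^{-1/2}BA^{-1/2})\ge0 . \tag{2}$$

We call $(\mu_j)$ the *value spectrum* of the offer. A slate $S$ has at most $\min(|S|,d)$ nonzero $\mu_j$, since this bounds the rank of $B$.

Although the sum in Equation 2 is not monotone, each term obeys a monotone test.

**Theorem 1.** *For every offer, every $j$ and every $\rho>0$,*
$$\mu_j\ge\rho\quad\Longleftrightarrow\quad\lambda_j\Big(\sum_iy_i(r_i-\rho)v_iv_i^\top\Big)\ge\rho .$$
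*Consequently, if $\mu_j\ge\rho$, then every offer $(y',r')$ with $y_i'(r_i'-\rho)\ge y_i(r_i-\rho)$ for all $i$ has expected value at least $j\rho$.*

*Proof.* We have $\mu_j\ge\rho$ exactly when $A^{-1/2}(B-\rho A)A^{-1/2}$ has at least $j$ nonnegative eigenvalues. By Sylvester's law of inertia, this holds exactly when the same is true of
$$B-\rho A=\sum_iy_i(r_i-\rho)v_iv_i^\top-\rho I .$$
This proves the equivalence. Passing to $(y',r')$ adds a positive semi-definite matrix to the sum, so the new offer also has $\mu_j'\ge\rho$. Its value is at least $\mu'_1+\dots+\mu'_j\ge j\rho$. $\square$

## 3 Optimizing Induced Value

### 3.1 Thresholds and Markups

For fixed $\rho$, the quantities $y_i(r_i-\rho)$ can be maximized one item at a time. Among slates, a maximizer is the *threshold slate* $N_\rho=\{i:r_i\ge\rho\}$. Among price vectors it is $p^\rho_i=\rho+1/\beta_i$, which maximizes $e^{-\beta_ip}(p-\rho)$.

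**Theorem 2.** *For every slate $S$ there is a $\rho>0$ with $R(S)\le H_{\min(|S|,d)}\,R(N_\rho)$. For every price vector $p$ there is a $\rho>0$ with $\Pi(p)\le H_d\,\Pi(p^\rho)$.*

*Proof.* We may assume that the given offer has positive value. Choose $j$ to maximize $j\mu_j$, and set $\rho=\mu_j$. Then $\mu_l\le j\rho/l$ for all $l$. If $s$ of the $\mu_l$ are nonzero, the offer therefore has value at most $H_s\,j\rho$. By Theorem 1, the offer $N_\rho$ or $p^\rho$ has value at least $j\rho$. $\square$

There are at most $n$ nonempty threshold slates to try. For pricing, it is enough to try for each $j$ the largest $\rho$ such that $\lambda_j\big(\sum_i\beta_i^{-1}e^{-1-\beta_i\rho}v_iv_i^\top\big)\ge\rho$. By Theorem 1, this $\rho$ bounds $\mu_j$ for every price vector, and $\Pi(p^\rho)\ge j\rho$. Bisection finds it to any desired accuracy.

The analysis of threshold slates is tight at every rank.

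**Example 2.1.** *For $1\le j\le\ell\le d$, let item $(j,\ell)$ have feature vector $x^\ell e_j$ and value $1/\ell$. As $x\to\infty$, in each coordinate the user engages with the shown item of largest $\ell$. The value of every nonempty threshold slate tends to $1$, while the value of $\{(j,j):j\in[d]\}$ tends to $H_d$.*

### 3.2 Slates of Limited Size

Threshold slates can be large. A size limit, however, costs only an additive constant in the ratio.

**Theorem 3.** *MIV has a deterministic polynomial-time $(H_{\min(k,d)}+11)$-approximation.*

**Truncated Trace.** For $U\succeq0$, let
$$\Phi(U)=\sum_l\min(\lambda_l(U),1)=\max\{\operatorname{Tr}Y:\ Y\preceq U,\ Y\preceq I\}.$$
The second form shows that $\Phi$ can be maximized by semidefinite programming. Fix $\rho>0$, and set $u_i=\sqrt{r_i/\rho-1}\;v_i$ for $i\in N_\rho$. Write $U_S=\sum_{i\in S}u_iu_i^\top$.

**Lemma 3.1.** *If $S\subseteq N_\rho$, then $R(S)\ge\rho\,\Phi(U_S)$.*

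*Proof.* Let $G=(I+X_S)^{-1}$, and obtain $Y$ from $U_S$ by capping its eigenvalues at $1$. Since $0\preceq G\preceq I$,
$$R(S)/\rho=\operatorname{Tr}\big(G(X_S+U_S)\big)=\operatorname{Tr}(I-G)+\operatorname{Tr}(GU_S)\ge\operatorname{Tr}\big((I-G)Y\big)+\operatorname{Tr}(GY)=\Phi(U_S).\quad\square$$

**Rounding.** We now round a fractional solution, losing little when the target is small compared with $k$. Related guarantees for experimental design appear in Dereziński et al. [2020]. Like Gillenwater et al. [2018], we use a quadratic submodular surrogate. Ours is centered at the fractional solution, and its error does not depend on the spectrum of $L$.

**Lemma 3.2.** *Let $x\in[0,1]^{N_\rho}$ with $\sum_ix_i\le k$, let $U=\sum_ix_iu_iu_i^\top$, and let $0<J\le\min(k,\Phi(U))$. Then we can find $S\subseteq N_\rho$ with $|S|\le k$ and*
$$\Phi(U_S)\ge\frac{J}{1+3(J/k)^{1/3}} .$$

*Proof.* Discard items with $x_i=0$. Let $C=\sqrt{J/\Phi(U)}\,\max(U,I)^{-1/2}$, where the maximum is applied to eigenvalues. Set $w_i=Cu_i$ and $W=\sum_ix_iw_iw_i^\top$. Then
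$$\|C\|\le1,\qquad W\preceq I,\qquad \operatorname{Tr}W=J. \tag{3}$$
Let $z=(J/k)^{1/3}$, $\theta=z/2$ and $\alpha=1-\theta$, and define
$$q_i=\min\Big\{1,\ x_i\Big(\alpha+\frac{\theta k}{J}\|w_i\|^2\Big)\Big\},\qquad c_i=\frac{\alpha x_i}{q_i},\qquad W_S=\sum_{i\in S}c_iw_iw_i^\top .$$
Note that $\sum_iq_i\le k$ and $c_i\le1$. Hence $W_S\preceq CU_SC^\top$, and so $\lambda_l(W_S)\le\lambda_l(U_S)$ for all $l$. By Weyl's inequality, $\lambda_l(W_S)-1\le\lambda_l(W_S-\alpha W)-\theta$. Since $(\lambda-\theta)_+\le\lambda^2/(4\theta)$ for all real $\lambda$,
$$\Phi(U_S)\ge\Phi(W_S)\ge\hat\Phi(S):=\operatorname{Tr}W_S-\frac{\|W_S-\alpha W\|_F^2}{4\theta}.$$

Include each $i$ in $S$ independently with probability $q_i$. Then $\mathbb E W_S=\alpha W$, and
$$\mathbb E\|W_S-\alpha W\|_F^2\le\sum_{i:q_i<1}\frac{\alpha^2x_i^2\|w_i\|^4}{q_i}\le\frac{\alpha^2J}{\theta k}\sum_ix_i\|w_i\|^2=\frac{\alpha^2J^2}{\theta k}.$$
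Thus $\mathbb E\hat\Phi(S)\ge\alpha(1-\alpha z)J$. This is at least $J/(1+3z)$, because $0<z\le1$ and
$$(1+3z)\,\alpha\,(1-\alpha z)=1+\tfrac14z(1-z)(6-8z+3z^2)\ge1 .$$

We finish with pipage rounding [Ageev and Sviridenko, 2004]. Holding the $c_i$ fixed, $\mathbb E\hat\Phi$ is a multilinear quadratic in $q$, in which $q_iq_l$ has coefficient $-c_ic_l(w_i^\top w_l)^2/(2\theta)\le0$. It is therefore convex in the direction $e_i-e_l$. While two coordinates of $q$ are fractional, we shift mass between them until one is integral, choosing the direction that does not decrease the expectation. We set any last fractional coordinate to the better of $0$ and $1$. Since $k$ is an integer, at most $k$ items are selected. $\square$

*Proof of Theorem 3.* Let $Z=\max_iR(\{i\})$. Equation 1 gives $\tau_i(S)\le\tau_i(\{i\})$, so the optimum lies in $[Z,kZ]$, and we may assume $Z>0$.

For each $\rho\in\{Z/k,2Z/k,\dots,kZ\}$, the algorithm maximizes $\Phi(\sum_ix_iu_iu_i^\top)$ over the vectors $x$ of Lemma 3.2. For each integer $1\le j\le\min(k,d)$ that does not exceed this maximum, it rounds with target $J=j$. It returns the best of these slates and the singletons. Call the returned value ALG.

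The rounding uses no properties of $C$ beyond Equation 3. We may therefore work with rational approximations of $x$ and $C$, computed in polynomial time, for which $(1-\delta)j\le J\le j$ with $\delta=1/(k+10)$.

Let $O$ be an optimal slate with value spectrum $(\mu_j)$, and round $\mu_j$ down to a multiple $\rho_j$ of $Z/k$. If $\rho=\rho_j>0$, then Theorem 1 gives $\lambda_j(U_{O\cap N_\rho})\ge1$, so the relaxation has value at least $j$. By the two lemmas,
$$\rho_j\le\frac{\mathrm{ALG}}{1-\delta}\cdot\frac{1+3(j/k)^{1/3}}{j}.$$
We sum over $j\le\min(k,d)$ and use $\sum_{j\le k}j^{-2/3}\le3k^{1/3}$:
$$R(O)\le Z+\sum_j\rho_j\le\Big(1+\frac{H_{\min(k,d)}+9}{1-\delta}\Big)\mathrm{ALG}\le(H_{\min(k,d)}+11)\,\mathrm{ALG}.\quad\square$$

## 4 Hardness of Induced Value

The algorithms above optimize one term of the value spectrum at a time. Our next result shows that, in the worst case, optimizing the terms jointly cannot do asymptotically better.

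**Theorem 4.** *For every $\varepsilon>0$, it is NP-hard to approximate MIV within $(1-\varepsilon)\ln n$, even when $k=n$. The same holds for DPP Pricing, even when all $\beta_i$ are equal.*

The hard instances have $d\le n$, so the leading constants in Theorems 2 and 3 are optimal. The proof is in Sections A–D of the supplement, and we outline it here.

**Simulating a Market.** We start from a market of $d$ customers, each of whom buys the cheapest product acceptable to her if it is within her budget. We replace the whole market by a single DPP user. Each customer becomes a feature, and each product becomes $d$ items. If the nonzero feature entries were generic, nonzero minors would correspond to matchings between items and customers. After scaling each feature exponentially in its budget, the DPP would then concentrate on the sets that the market buys.

The reduction must be deterministic, and it must work for every subset of items. We show that a masked Vandermonde matrix with clustered nodes is generic up to a small additive error in rank. This error is negligible if the market has few products and few classes of identical customers, and we construct hard markets of that kind.

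**Bounded Kernels.** The kernels in Theorem 4 have entries of polynomial bit length but exponential magnitude. The guarantee of Gillenwater et al. [2018] is expressed using $m=\lambda_1(L)+1$, so it is natural to ask what happens when $m$ is bounded.

**Theorem 5.** *On kernels with $\lambda_1(L)+1\le m$, the $k$ items with the largest $r_iL_{ii}$ form an $m$-approximation for MIV. There is a $c>0$ such that, for every sufficiently large constant $m$, no polynomial-time algorithm achieves ratio $cm/\log^3m$ on these kernels unless NP $\subseteq$ BPP. This holds even when $k=n$.*

The first claim is immediate: $I\preceq I+X_S\preceq mI$, so $L_{ii}/m\le\tau_i(S)\le L_{ii}$. The second is proved in Section E of the supplement.

## 5 Conclusion

When a user follows a DPP, choosing a slate and choosing prices both have approximation threshold $(1+o(1))\ln n$. The classical MNL rules attain this threshold, and a size limit adds only a constant to the ratio. Our lower bounds are asymptotic, so they do not exclude better algorithms for fixed $d$. They also rely on unequal values, and do not apply to MIC itself. Open questions include removing the logarithmic gap in Theorem 5 and proving the sharp constant of Theorem 4 for kernels with polynomially bounded entries.

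---

# Supplemental Material

## A Hard Markets with Few Classes

A *market* has $a$ products and $d$ customers, who are divided into $b$ classes. Customers in the same class have the same set of acceptable products and the same budget, an integer in $[1,\bar\rho]$. Given prices $P\in[0,\infty]^a$, each customer pays the lowest price of an acceptable product if it is within her budget, and otherwise pays nothing. Let $\operatorname{Rev}(P)$ be the total payment, and let $\operatorname{Rev}^*=\sup_P\operatorname{Rev}(P)$.

This is a special case of envy-free pricing [Guruswami et al., 2005]. Chalermsook et al. [2012] proved it hard to approximate within $\log^{1-\varepsilon}(a+d)$ under quasi-polynomial reductions. We need a sharp gap together with small $a$ and $b$, so we give a direct construction. It combines the geometric budget levels used in that literature with a covering gadget in the spirit of Feige [1998].

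**Label Cover.** An instance consists of a bipartite multigraph $(V_1,V_2,\mathcal E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(x,y)$ if $\pi_e$ maps the label of $x$ to the label of $y$. Let $N$ be the size of the instance, which bounds $|V_1|$, $|\mathcal E|$ and $|\Sigma|$. We use the following result [Moshkovitz and Raz, 2010; Dinur and Steurer, 2014, Corollary 1.4].

*For every constant $c$, it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from instances in which no labeling satisfies more than a $(\log N)^{-c}$ fraction (NO).*

Throughout, $N$ is sufficiently large and $\eta=(\log N)^{-2}$. Taking $c=5$, at most an $\eta^2/2$ fraction of the edges can be satisfied in the NO case.

**Tests.** Let $\mathcal U=V_1\times\Sigma$. Choose a prime $q\in[N,2N]$, regard $\Sigma$ as a subset of $\mathbb F_q$, and fix $\mathcal I\subseteq\mathbb F_q$ with density in $[\eta/2,\eta]$. A *test* $c$ consists of an edge $e=(x,y)$ and one of the $q^2$ affine maps $\varphi:\mathbb F_q\to\mathbb F_q$. It has a required set and a forbidden set:
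$$Q_c=\{x\}\times\Sigma,\qquad W_c=\{(x',\sigma):\ \varphi(\pi_{e'}(\sigma))\in\mathcal I\text{ for some edge }e'=(x',y)\}.$$
A set $A\subseteq\mathcal U$ *passes* $c$ if it meets $Q_c$ and avoids $W_c$. Let $\mathcal C$ be the set of tests. Then $|\mathcal U|\le N^2$ and $|\mathcal C|\le4N^3$.

**Lemma 4.1.** *In the YES case, some $A$ passes at least a $1-\eta$ fraction of the tests. In the NO case, every $A$ passes at most an $\eta$ fraction.*

*Proof.* For $y\in V_2$, let $\mathcal L_y=\{\pi_{e'}(\sigma):e'=(x',y)\in\mathcal E,\ (x',\sigma)\in A\}$. Then $A$ avoids $W_c$ exactly when $\varphi(\mathcal L_y)$ avoids $\mathcal I$.

In the YES case, let $A$ contain each $x\in V_1$ paired with its label in a satisfying labeling. Then $A$ meets every $Q_c$, and $|\mathcal L_y|\le1$ for all $y$. So $A$ fails a random test with probability at most $\eta$.

In the NO case, call $x$ *active* if $A$ contains a pair $(x,\sigma)$. Fix an edge $(x,y)$. If $x$ is inactive, $A$ passes none of its tests. Suppose that $x$ is active. The values of a random $\varphi$ are uniform and pairwise independent, so by Chebyshev's inequality $A$ passes at most a $2/(\eta|\mathcal L_y|)$ fraction of the edge's tests.

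Now give each active $x$ one of its labels from $A$, and give each $y$ with $\mathcal L_y\neq\emptyset$ a uniformly random label from $\mathcal L_y$. An edge with $x$ active is satisfied with probability $1/|\mathcal L_y|$. Averaging over edges, $A$ passes at most a fraction $(2/\eta)(\eta^2/2)=\eta$ of all tests. $\square$

**Budgets.** Fix a constant $t\le1/2$ whose reciprocal is a positive integer, and let $\kappa=N^{8/t}$. Set $\rho_1=1/t$ and $\rho_{\ell+1}=\rho_\ell+\lfloor t\rho_\ell\rfloor$, stopping at the first index $h$ with $\rho_h\ge\kappa/t$. Consecutive ratios lie in $[1+t/2,1+t]$. Hence $h=O(\log N)$ and $\bar\rho:=\rho_h\le2\kappa/t$. Define
$$Z=2|\mathcal U|h^2\bar\rho/t^2,\qquad s_\ell=\lfloor Z/\rho_\ell\rfloor\ \ (\ell\le h),\qquad s_{h+1}=\rho_0=0 .$$

**The Market.** There is a product $(u,\ell)$ for each $u\in\mathcal U$ and $\ell\in[h]$. There is a class $(c,\ell)$ for each $c\in\mathcal C$ and $\ell\in[h]$, consisting of $s_\ell-s_{\ell+1}$ customers with budget $\rho_\ell$. This class accepts:

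- the products $(u,\ell)$ with $u\in Q_c$, and
- the products $(u,\ell')$ with $u\in W_c$, for every $\ell'$.

The customers belonging to one test have total budget $\Gamma Z$, where $\Gamma=Z^{-1}\sum_\ell(\rho_\ell-\rho_{\ell-1})s_\ell$. For $\ell\ge2$, the quantity $(\rho_\ell-\rho_{\ell-1})/\rho_\ell$ lies between $(1+t)^{-1}\ln(\rho_\ell/\rho_{\ell-1})$ and $\ln(\rho_\ell/\rho_{\ell-1})$. For $\ell=1$ it equals $1$, and the floors reduce $\Gamma$ by at most $\bar\rho/Z\le1$. Therefore
$$\frac{\ln\kappa}{1+t}\le\Gamma\le1+\ln(2\kappa). \tag{4}$$
The market has $a=|\mathcal U|h$, $b=|\mathcal C|h$ and $d=|\mathcal C|s_1=O(\kappa N^5h^2)$. It follows that
$$ad\le N^8\kappa=\kappa^{1+t},\qquad 2ab\bar\rho=t^2|\mathcal C|Z . \tag{5}$$

**Lemma 4.2.** *In the YES case, there are prices $P_{(u,\ell)}\in\{\rho_\ell,\infty\}$ with $\operatorname{Rev}(P)\ge(1-\eta)\Gamma|\mathcal C|Z$. In the NO case, $\operatorname{Rev}^*\le(1+\eta\Gamma)|\mathcal C|Z$.*

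*Proof.* In the YES case, take $A$ from Lemma 4.1. Price $(u,\ell)$ at $\rho_\ell$ if $u\in A$, and at $\infty$ otherwise. If $A$ passes $c$, then every customer of $c$ pays her full budget.

In the NO case, fix any prices and define
$$P_u=\min_\ell P_{(u,\ell)},\qquad A_\ell=\{u:P_u\le\rho_\ell\},\qquad\omega_c=\min_{u\in W_c}P_u ,$$
with $\min\emptyset=\infty$. First consider the customers of $c$ whose budget is at least $\omega_c$, if there are any. Let $\ell$ be least with $\rho_\ell\ge\omega_c$. There are $s_\ell$ such customers, and each pays at most $\omega_c\le\rho_\ell$, so together they pay at most $Z$.

Next consider a class $(c,\ell)$ with $\rho_\ell<\omega_c$. Here $A_\ell$ avoids $W_c$, and the class pays nothing unless $A_\ell$ meets $Q_c$. So it pays only if $A_\ell$ passes $c$. For each $\ell$ this happens for at most $\eta|\mathcal C|$ tests. These classes therefore pay at most $\eta|\mathcal C|\Gamma Z$ in total. $\square$

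## B Representing Matchings by Determinants

Consider any market. Make $d$ copies of each product, and call the $n=ad$ copies *items*. Join each item to the customers who accept its product. Let $\nu(T,D)$ be the size of a largest matching between a set $T$ of items and a set $D$ of customers.

The next lemma counts zeros of a Wronskian, a technique also used for the subspace designs of Guruswami and Kopparty [2016].

**Lemma 4.3.** *In time polynomial in $a$ and $d$, we can construct an integer $n\times d$ matrix $M$ with the following properties. The entry $M_{ij}$ is zero unless item $i$ is joined to customer $j$. For every set $T$ of items and every union $D$ of classes,*
$$\operatorname{rank}M_{T,D}\ge\nu(T,D)-ab .$$

*Proof.* Number the products $1,\dots,a$. Number the customers $0,\dots,d-1$ so that each class is an interval. Let $K=d!\,(a+d)^{d^2}+1$. The row for copy $i\in[d]$ of product $g$ has entry $(gK+i)^j$ in column $j$ if customer $j$ accepts $g$, and zero otherwise.

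*Merging the nodes.* Viewed as a polynomial in $K$, every minor has integer coefficients of absolute value at most $d!\,(a+d)^{d^2}$. A nonzero polynomial of this kind cannot vanish at our $K$, because $K$ would have to divide its lowest nonzero coefficient. So we may compute ranks with $K$ treated as an indeterminate.

Divide column $j$ by $K^j$ and put $\xi=1/K$. The nonzero entries of a row become powers of the node $g+i\xi$. Let $T$ contain $n_g$ copies of $g$, and replace these rows by their divided differences of orders $0,\dots,n_g-1$. This operation is invertible, and the new entries are polynomials in $\xi$. Setting $\xi=0$ cannot increase the rank. It produces a matrix $M^0$ with rows $(g,l)$ for $0\le l<n_g$, whose entry in column $j$ is
$$\frac1{l!}\frac{\mathrm d^l}{\mathrm dz^l}z^j\Big|_{z=g}\ \text{ if $j$ accepts $g$},\qquad 0\ \text{ otherwise}.$$
It suffices to find $\nu(T,D)-ab$ independent columns of $M^0$ in $D$.

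*Choosing columns.* Take a largest matching between $T$ and $D$. For each product, delete $b$ of the edges at its copies, or all of them if there are fewer. At least $\nu(T,D)-ab$ edges remain, and at most $(n_g-b)_+$ of them use product $g$. If $k_c$ remaining edges meet class $c$, select the first $k_c$ columns of that class.

*Independence.* Suppose that the selected columns satisfy a nontrivial linear relation with coefficients $\zeta_j$. Define $f_c(z)=\sum_j\zeta_jz^j$, summing over the selected columns of class $c$. Let $\mathcal H=\{c:f_c\ne0\}$, and let $\mathcal W(z)$ be the Wronskian of $(f_c)_{c\in\mathcal H}$. These polynomials have distinct degrees, so $\mathcal W\ne0$.

The Wronskian of monomials $z^{j_1},\dots,z^{j_s}$ is a constant multiple of $z^{j_1+\dots+j_s-\binom s2}$. By multilinearity, the largest and smallest exponents in $\mathcal W$ differ by at most $\sum_{c\in\mathcal H}(k_c-1)$. Thus $\mathcal W$ has fewer than $\sum_{c\in\mathcal H}k_c$ nonzero roots, counted with multiplicity.

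Let $\mathcal G$ be the set of products accepted by some class in $\mathcal H$, and let $g\in\mathcal G$. The linear relation says that the sum of $f_c$ over the classes accepting $g$ vanishes to order at least $n_g$ at $z=g$. We can replace one of these $f_c$ by the sum without changing $\mathcal W$. The Wronskian involves derivatives of order less than $b$, so it vanishes at $g$ to order at least $(n_g-b)_+$.

Every remaining matching edge that meets a class in $\mathcal H$ uses a product in $\mathcal G$. Hence $\mathcal W$ has at least
$$\sum_{g\in\mathcal G}(n_g-b)_+\ge\sum_{c\in\mathcal H}k_c$$
nonzero roots, which is a contradiction. $\square$

## C Simulating a Market with One DPP

Write $B_j$ for the budget of customer $j$. Take $M$ from Lemma 4.3, and let $\Lambda$ be the least positive multiple of $1/t$ with $4^\Lambda\ge\det(I+MM^\top)$. Define an instance of DPP Pricing by
$$F=M\operatorname{diag}(2^{\Lambda B_j}),\qquad L=FF^\top,\qquad\beta_i=\Lambda\ln4 .$$
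The integer matrix $F$ can be computed in time polynomial in $a$, $d$, $\bar\rho$ and $1/t$. Let $\gamma=2ab\bar\rho$.

**Lemma 4.4.** *(i) Every price vector $p$ satisfies $\Pi(p)\le\operatorname{Rev}^*/(1-t)+\gamma/t$.*

*(ii) For any market prices $P$, pricing every copy of each product $g$ at $(1-t)P_g$ gives $\Pi\ge(1-t)\operatorname{Rev}(P)-\gamma/t$.*

The proof uses the price discounting trick usually attributed to Nisan (see Chawla et al. [2007]) and duality for the assignment problem [Shapley and Shubik, 1971].

*Proof.* We ignore items with infinite price. Let $w(T)$ be the largest total budget of a set of customers that can be matched into $T$. Define
$$V(p)=\max_T\big(w(T)-p(T)\big),\qquad\operatorname{reg}_p(T)=V(p)-w(T)+p(T).$$

*The DPP has small regret.* We claim that, at any prices $p$, the engaged set $E$ satisfies
$$\mathbb E[\operatorname{reg}_p(E)]\le\gamma. \tag{6}$$
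A nonzero minor of $M$ contains a perfect matching. The Cauchy–Binet formula therefore gives
$$\det(L_T)=\sum_{|J|=|T|}\det(M_{T,J})^2\,4^{\Lambda B(J)}\le4^{\Lambda w(T)}\det\big((MM^\top)_T\big). \tag{7}$$

We next bound the normalizer $\mathcal Z=\sum_T4^{-\Lambda p(T)}\det(L_T)$ from below. Let $T$ attain $V(p)$, and let $D_s$ be the set of customers with budget at least $s$. Then $w(T)\le\sum_{s=1}^{\bar\rho}\nu(T,D_s)$. Restrict $M$ to the rows in $T$, and choose independent columns greedily in order of decreasing budget. By Lemma 4.3, the chosen set $J$ satisfies
$$B(J)=\sum_{s=1}^{\bar\rho}\operatorname{rank}M_{T,D_s}\ge w(T)-ab\bar\rho .$$
For some $T'\subseteq T$, the minor $\det(M_{T',J})$ is a nonzero integer. Since $p(T')\le p(T)$, this one term gives $\mathcal Z\ge4^{\Lambda(V(p)-ab\bar\rho)}$. Combining this with Equation 7,
$$\mathbb E\big[4^{\Lambda\operatorname{reg}_p(E)}\big]\le4^{\Lambda ab\bar\rho}\det(I+MM^\top)\le4^{\Lambda\gamma}.$$
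Equation 6 follows by Jensen's inequality.

*Part (i).* Let $p'=(1-t)p$. Since prices are nonnegative, $V(p')$ is the maximum weight of a matching in which edge $(i,j)$ has weight $B_j-p_i'$. Let $T'$ be the set of items in an optimal matching. By linear programming duality, there are $\psi_i,\phi_j\ge0$ with $\psi_i+\phi_j\ge B_j-p'_i$ on all edges and equality on the matching.

In the market, price each product at the minimum of $p_i'+\psi_i$ over its copies. If customer $j$ is matched to $i$, her cheapest acceptable product costs exactly $B_j-\phi_j=p_i'+\psi_i$. This is within her budget and is at least $p_i'$. Hence $p'(T')\le\operatorname{Rev}^*$.

For every $T$ we have
$$V(p)+t\,p(T')\ge V(p')\ge w(T)-p'(T)=V(p)-\operatorname{reg}_p(T)+t\,p(T).$$
So $p(T)\le\operatorname{Rev}^*/(1-t)+\operatorname{reg}_p(T)/t$. Setting $T=E$ and applying Equation 6 proves (i).

*Part (ii).* Extend $P$ to the copies, and let $p=(1-t)P$. Let $P^{(j)}$ be the lowest price under $P$ of a product acceptable to $j$. Each product has $d$ copies, so $V(\theta P)=\sum_j(B_j-\theta P^{(j)})_+$ for every $\theta>0$. It follows that $V(p)-V(P)\ge t\operatorname{Rev}(P)$. For every $T$,
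$$V(P)\ge w(T)-P(T)=V(p)-\operatorname{reg}_p(T)-tP(T).$$
Thus $P(T)\ge\operatorname{Rev}(P)-\operatorname{reg}_p(T)/t$. Multiplying by $1-t$ and applying Equation 6 proves (ii). $\square$

## D Logarithmic Hardness of Induced Value

*Proof of Theorem 4.* Apply Section C to the market of Section A. For fixed $t$, this is a deterministic polynomial-time construction of a pricing instance with $n=ad$ items. Rescaling the unit of money makes every $\beta_i$ equal to $1$ without changing any ratio, so the irrational value of $\beta_i$ is harmless.

We also build an MIV instance with $k=n$. A copy $i$ of product $(u,\ell)$ gets value $r_i=(1-t)\rho_\ell$ and feature vector $2^{-\Lambda r_i}v_i$. This vector is rational because $\Lambda r_i$ is an integer. By construction, $R(S)=\Pi(p)$, where $p_i=r_i$ for $i\in S$ and $p_i=\infty$ otherwise.

Equation 5 gives $\gamma/t=t|\mathcal C|Z$. Lemmas 4.2 and 4.4 now yield the following.

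- In the YES case, some slate, and hence some price vector, has value at least $\big((1-t)(1-\eta)\Gamma-t\big)|\mathcal C|Z$.
- In the NO case, every price vector, and hence every slate, has value at most $\big(\frac{1+\eta\Gamma}{1-t}+t\big)|\mathcal C|Z$.

By Equations 4 and 5, $\Gamma\ge(1+t)^{-2}\ln n$, and $\eta\Gamma\to0$ as $N\to\infty$. The ratio of the two bounds is therefore at least $(1-O(t)-o(1))\ln n$. For small enough $t$ and large $N$, this exceeds $(1-\varepsilon)\ln n$. $\square$

## E Hardness for Bounded Kernels

Let $\alpha(G)$ denote the independence number of a graph. We use the following result of Bhangale and Khot [2019].

*There is a $c'>0$ such that, for every sufficiently large constant $\Delta$, estimating $\alpha(G)$ within a factor $c'\Delta/\log^2\Delta$ on graphs of maximum degree $\Delta$ is NP-hard under randomized reductions.*

Taking $\Delta=\lfloor m/5\rfloor$ in the next lemma proves the second claim of Theorem 5. The use of color classes as value levels follows Briest and Krysta [2007].

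**Lemma 5.1.** *Fix $\Delta\ge1$. Given a graph $G$ of maximum degree at most $\Delta$, we can construct in polynomial time an MIV instance with $\lambda_1(L)+1\le5\Delta$ and*
$$\tfrac12\alpha(G)\le\max_SR(S)\le7H_{\Delta+1}\,\alpha(G).$$

*Proof.* Properly color $G$ with the colors $1,\dots,\Delta+1$. Let $s_1\ge288\Delta^2(\Delta+1)^2$ be a power of $4$, and let $s_{\ell+1}=4^{\Delta s_\ell}$. These numbers depend only on $\Delta$.

A vertex $x$ of color $\ell$ gets a group $P_x$ of $s_\ell$ items, each of value $1/s_\ell$. Features are also indexed by items. Let $D_x$ be the union of the groups of the lower-colored neighbors of $x$. For $i\in P_x$ set
$$v_i=e_i+b_i ,$$
where the $b_i$ are supported on $D_x$ and run through all vectors in $\{\pm s_\ell^{-1/2}\}^{D_x}$ equally often. This is possible because $2^{|D_x|}$ divides $s_\ell$. If $D_x$ is empty, then $b_i=0$. We have
$$\|b_i\|^2=\frac{|D_x|}{s_\ell}\le\frac1{4(\Delta+1)},\qquad\sum_{i\in P_x}b_ib_i^\top=I_{D_x},$$
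where $I_{D_x}$ is the coordinate projection onto $D_x$. Hence $\sum_ib_ib_i^\top\preceq\Delta I$, and $\lambda_1(L)+1\le(1+\sqrt\Delta)^2+1\le5\Delta$.

*Lower bound.* Let $S$ be the union of the groups of a largest independent set. For $i\in S$, the vector $b_i$ vanishes on the coordinates in $S$. Thus $L_S\succeq I$, and Equation 1 gives $\tau_i(S)\ge1/2$. So $R(S)\ge\alpha(G)/2$.

*Upper bound.* Fix $S$. Let $p_x=|S\cap P_x|/|P_x|$, and let $w_z$ be the sum of $p_x$ over the higher-colored neighbors $x$ of $z$. Put $Y=\sum_{i\in S}b_ib_i^\top$. The scalar inequality $(a+b)^2\ge b^2/3-a^2/2$ gives
$$I+X_S\succeq\tfrac12I+\tfrac13Y\succeq\tfrac13(I+Y).$$
Using also $v_iv_i^\top\preceq2e_ie_i^\top+2b_ib_i^\top$ and $I+X_S\succeq I$, we obtain
$$\tau_i(S)\le6\big[(I+Y)^{-1}\big]_{ii}+\frac1{2(\Delta+1)} . \tag{8}$$

We next show that $Y$ is nearly diagonal, however $S$ is chosen. Let $\Xi_x=\sum_{i\in S\cap P_x}b_ib_i^\top-p_xI_{D_x}$, and let $\Xi=\sum_x\Xi_x$. The diagonal of $\Xi_x$ is zero. Under the uniform measure on $P_x$, each off-diagonal entry within $D_x$ is the inner product of the indicator of $S$ with a product of two coordinate signs. These products are orthonormal, so Bessel's inequality gives $\|\Xi_x\|_F^2\le2$.

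For $i\in P_z$ we have $(I+Y)e_i=(1+w_z)e_i+\Xi e_i$. Multiplying by $e_i^\top(I+Y)^{-1}$ and using $\|(I+Y)^{-1}\|\le1$ yields
$$\big[(I+Y)^{-1}\big]_{ii}\le\frac1{1+w_z}+\|\Xi e_i\| .$$
At most $\Delta$ of the matrices $\Xi_x$ have nonzero columns in $P_z$. By Cauchy–Schwarz, the average of $\|\Xi e_i\|$ over $i\in P_z$ is at most $\Delta\sqrt{2/|P_z|}\le1/(12(\Delta+1))$. Substituting into Equation 8,
$$R(S)\le6\sum_z\frac{p_z}{1+w_z}+\frac{|V(G)|}{\Delta+1}\le6\sum_z\frac{p_z}{1+w_z}+\alpha(G).$$

To bound the remaining sum, form a random vertex set $A$ by including each $z$ independently with probability $p_z$. Let $\delta_z$ be the number of higher-colored neighbors of $z$ in $A$. By independence and Jensen's inequality,
$$\sum_z\frac{p_z}{1+w_z}\le\mathbb E\sum_{z\in A}\frac1{1+\delta_z}.$$
Let $n_j$ count the vertices of $A$ with $\delta_z<j$. Processing them in order of decreasing color, we can greedily split these vertices into $j$ independent sets. Hence $n_j\le j\alpha(G)$, and summation by parts gives
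$$\sum_{z\in A}\frac1{1+\delta_z}=\sum_{j=1}^{\Delta}\frac{n_j}{j(j+1)}+\frac{n_{\Delta+1}}{\Delta+1}\le H_{\Delta+1}\,\alpha(G).$$
Therefore $R(S)\le(6H_{\Delta+1}+1)\alpha(G)\le7H_{\Delta+1}\,\alpha(G)$. $\square$
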